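# The Best Electrical Flow Distances Miss p Resistance by a Polylogarithmic Factor in the Worst Case (1 < p < ∞, p ≠ 2)

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$ resistance distance can keep global information on large graphs, but it is defined by a separate nonlinear problem for each pair of nodes. The $R_p$ distance of Nguyen and Mamitsuka replaces the optimal flows by electrical flows, which all come from one inverse Laplacian. We ask how accurate this replacement can be made when the conductances are chosen freely. For every $1<p<\infty$ with $p\ne2$, the worst-case distortion on $n$ nodes lies between two positive powers of $\log n$. Every weighted graph has conductances with distortion $O_p((\log n)^{|1/p-1/2|})$. On some unweighted graphs, even the best of $J$ freely chosen Laplacians has distortion $\Omega_p((\log n/\log 2J)^{\gamma_p})$, where $\gamma_p>0$. Bounded distortion therefore requires polynomially many Laplacians. For one Laplacian and $1<p<2$, we determine the exponent of $\log n$ within a factor $p$, using planar graphs of treewidth three. The upper bound is existential, and the exact exponent remains open.

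## 1 Introduction

Distances derived from the graph Laplacian are attractive because one matrix inversion serves every pair of nodes. Their weakness on large graphs is also well understood. On random geometric graphs, resistance distance converges to a function of the two degrees and forgets the cluster structure (von Luxburg et al., 2014).

The $p$ resistance distance avoids this for small $p$ (Herbster and Lever, 2009; Alamgir and von Luxburg, 2011). It minimizes the $p$ energy of a unit flow. The minimizers are not linear in the demand, so they cannot be read off from one matrix.

Nguyen and Mamitsuka (2016) proposed a compromise. Their $R_p$ distance keeps the electrical flow and measures it with the $p$ energy. Saito and Herbster (2023) used a distance of the same form as an approximation of $p$ resistance. In both works the conductances are fixed by the input weights. The computational advantage, however, holds for any conductances. One could tune them to the graph, or prepare several Laplacians and report the smallest value for each pair. This raises the question of whether electrical flows, used as well as possible, reproduce $p$ resistance up to a constant factor.

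In this work, we show that they do not, and we find the order of the loss up to its exponent. Fix $1<p<\infty$.

1. *For $p\neq2$, a polylogarithmic loss is necessary in the worst case.* It persists with any polylogarithmic number of Laplacians, on unweighted graphs, and for distances from a single node.
2. *A polylogarithmic loss is sufficient.* One well chosen Laplacian loses at most $O_p((\log n)^{|1/p-1/2|})$.

The idea of the lower bound is that a flow at a large scale can dictate the conductances at a small scale. We build graphs in which the dictated conductances are wrong for the local flows.

Section 2 sets up the problem. Section 3 states the results and compares them with earlier work, and Section 4 concludes. Complete proofs follow the references.

## 2 Problem Setting and Terminology

### 2.1 Flows and Distances

**Graph.** Let $G=(X,E)$ be connected, with $n\ge2$ nodes, $m$ edges and weights $r_e>0$. It is *unweighted* if all $r_e=1$. Throughout,
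$$1<p<\infty,\qquad q=\frac{p}{p-1},\qquad \beta=\Big|\frac1p-\frac12\Big|.$$
The letters $a$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

**Flow and Energy.**

- $E_p(f)=\sum_e r_e|f_e|^p$ is the $p$ energy of a flow $f$. "Energy" always refers to $E_p$.
- $pres(s,t)$ is the least energy of a unit flow from $s$ to $t$, and $d_p(s,t)=pres(s,t)^{1/p}$.
- $I^c(s,t)$ is the unit electrical flow from $s$ to $t$ for conductances $c\in(0,\infty)^E$.

The function $pres$ itself satisfies the triangle inequality (Herbster, 2010; Kalman and Krauthgamer, 2021, Theorem 1.8).

### 2.2 The Distortion Problem

The energy of an electrical flow is at least $pres$, and it can be far larger. Take an unweighted edge $st$ in parallel with $k$ paths of $k$ edges each, and use unit conductances. Half of the current takes the edge and half takes the paths. The energy has order $1+k^{2-p}$, whereas $pres(s,t)\le\min(1,k^{2-p})$. The distance is overestimated by a factor of order at least $n^\beta$.

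Changing one conductance repairs this pair. The problem is to repair all pairs at once.

## 3 Reweighted $R_p$ Distances

### 3.1 Definition

**Definition 3.1.** *(Reweighted $R_p$ distance.)* For conductances $c$, let
$$R_p^c(s,t)=E_p\big(I^c(s,t)\big)^{1/p}.$$
The *distortion of $G$ with $J$ Laplacians* is
$$D_p(G,J)=\inf_{c_1,\dots,c_J}\ \max_{s\ne t}\ \min_{j\le J}\frac{R_p^{c_j}(s,t)}{d_p(s,t)}\ \ge 1 .$$

The energy always uses the given weights $r$. Only the routing depends on $c$. The choice $c=1/r$ gives the distance of Nguyen and Mamitsuka, and $c=r^{-1/(p-1)}$ gives that of Saito and Herbster, up to a power. Each $R_p^c$ embeds isometrically in $L^p$ and is evaluated in $O(m)$ time from the pseudo-inverse of its Laplacian.

### 3.2 Distortion Cannot Be Avoided

Suppose that a graph is built recursively from a two-terminal template. A small routing error in every copy compounds over the levels, so the conductances are forced to route many copies almost optimally. Near-optimal routing fixes the order of the potentials, and this order restricts the ratios of conductances. We choose the template so that these ratios send another flow along an expensive route.

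**Theorem 3.2.** *Let $p\ne2$. There are $a,\gamma>0$, depending only on $p$, with the following property. For all $n\ge2$ and $J\ge1$ there are an unweighted simple graph with at most $n$ nodes and a node $o$ such that, for any conductances $c_1,\dots,c_J$, some node $x\neq o$ satisfies*
$$\min_{j\le J}R_p^{c_j}(x,o)\ \ge\ a\Big(\frac{\ln n}{\ln 2J}\Big)^{\gamma}d_p(x,o).$$

We have not tried to optimize $\gamma$.

### 3.3 Dealing with Polynomial Distortion

Reweighting does reduce the loss $n^\beta$ of Section 2.2 to $(\log n)^\beta$, on every graph. The conductances are chosen so that heat diffusion dissipates entropy at a controlled rate on each edge.

**Theorem 3.3.** *Every connected weighted graph has conductances $c$ such that*
$$d_p(s,t)\le R_p^c(s,t)\le C(1+\ln n)^{\beta}\,d_p(s,t)\qquad\text{for all }s,t.$$

**Corollary 3.4.** *Let $p\ne2$.*

1. *Fix $\epsilon\in(0,1)$. For $1\le J\le\exp((\ln n)^{1-\epsilon})$, the supremum of $D_p(G,J)$ over graphs with at most $n$ nodes is $(\ln n)^{\Theta(1)}$.*
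2. *If $D_p(G,J)\le A$ for all unweighted graphs with at most $n$ nodes, then $J\ge n^{\delta}/2$, where $\delta=(a/A)^{1/\gamma}$.*

Both statements follow directly from the two theorems.

### 3.4 The Transition in Treewidth

The range $p<2$ is the one for which $R_p$ was proposed. Here a second template gives an explicit exponent on very simple graphs.

**Theorem 3.5.** *Let $1<p<2$. For all large $n$ there is an unweighted planar graph $G$, with at most $n$ nodes and treewidth at most three, such that*
$$D_p(G,1)\ge a\Big(\frac{\ln n}{(\ln\ln n)^2}\Big)^{\beta/p}.$$

For one Laplacian and $1<p<2$, the exponent of $\ln n$ thus lies between $\beta/p$ and $\beta$. Treewidth three is the least possible.

**Proposition 3.6.** *If a weighted graph $G$ has treewidth at most two, then $D_p(G,1)\le\max(p,q)-1$.*

### 3.5 Comparison with Earlier Bounds

For unweighted graphs, the guarantee of Saito and Herbster (2023) is $m^\beta$. The closest earlier result is due to Goranci et al. (2026). They prove that one choice of conductances gives an $O(\log n)$-competitive oblivious routing in the $\ell_p$ norm. This implies $D_p(G,1)=O(\log n)$, and interpolating their estimate with the case $p=2$ gives exponent $2\beta$. Theorem 3.3 halves that exponent.

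The known logarithmic lower bounds for oblivious routing add the loads of many commodities. They do not bound the distortion of a single pair. For $p=1$, the distortion of one Laplacian is $\Omega(\log n)$ on expanders, because $R_1^c$ embeds in $L^1$ (Linial et al., 1995). For $p>1$ we know of no earlier unbounded lower bound that allows free conductances.

The proof of Theorem 3.3 uses three recent ideas:

- the heat kernel entropy argument of Gurel-Gurevich et al. (2026);
- the choice of conductances by Brouwer's theorem, as in Goranci et al. (2026);
- the obstacle decomposition of Ouyang et al. (2026), which Chen et al. (2026) carried to manifolds and Wang (2026) to normalized graphs.

Recursive edge replacement is a standard source of embedding lower bounds (Gupta et al., 2004; Lee and Naor, 2004). The Haar functions in Proposition 3.6 appear for diamond graphs in Dilworth et al. (2020).

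## 4 Conclusion

For $p\ne2$, electrical flows with the best conductances approximate $p$ resistance within a polylogarithmic factor, and no subpolynomial number of Laplacians makes this factor bounded on all graphs. These are worst-case statements, and they do not rule out bounded distortion on random geometric graphs. Three questions remain: the exact exponent, an efficient way to find the conductances of Theorem 3.3, and whether $n^\delta$ Laplacians give bounded distortion for every fixed $\delta>0$.

# Supplementary Material

## A Templates and Cells

A *template* $H$ is a directed graph, possibly with parallel edges, with terminals $S,T$. It comes with an $S$–$T$ flow $f>0$ and heights $u$ that rise strictly along every edge. Its weights are
$$r_e=(\text{rise of }u\text{ along }e)/f_e^{p-1}.$$
Define the probability vector $\pi_e=r_ef_e^p/E_p(f)$.

Let $g$ be an $S$–$T$ flow with the same value as $f$, and put $\xi_e=g_e/f_e$. Summing $g_e$ times the rise of $u$ gives $\sum_e r_ef_e^{p-1}g_e=E_p(f)$. Hence
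$$\sum_e\pi_e\xi_e=1,\qquad \frac{E_p(g)}{E_p(f)}=\sum_e\pi_e|\xi_e|^p=1+\sum_e\pi_e\Psi(\xi_e), \tag{1}$$
where $\Psi(z)=|z|^p-1-p(z-1)\ge0$. In particular $f$ is optimal. There is a constant $\psi=\psi(p)>0$ with $\Psi\ge\psi$ outside $[1/2,2]$. Write $\rho=pres_H(S,T)$.

To *expand* an edge of weight $\lambda$, replace it by a copy of $H$ with weights multiplied by $\lambda/\rho$. Each edge of the copy may then be subdivided into equal parts. This preserves $p$ resistances between old nodes.

Start with one edge and expand all edges in each of $N$ rounds. An edge present after $j$ rounds grows into a two-terminal subgraph, called a *cell* of depth $j$. For $j<N$, the copy of $H$ that replaced the edge is the *skeleton* of the cell. The cells grown from its parts are the *children*.

Fix conductances on the final graph. For a cell $Q$ taken in isolation, let $Y(Q)\ge1$ be the energy of the unit electrical flow between its terminals, divided by their $p$ resistance.

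Suppose an electrical flow in the whole graph has no source or sink in the interior of $Q$. Its restriction to $Q$ is then a multiple of this isolated flow. Consequently, a skeleton edge with no source or sink in its interior obeys Ohm's law with an effective resistance $R_e$. The energy spent in it is at least its weight times the $p$th power of its absolute current.

For a cell $Q$, let $\xi_e(Q)$ be the ratios in (1) for the currents that its isolated electrical flow induces on its skeleton. Choose a *random child* $Q'$ by drawing $e$ from $\pi$ and then a uniform part of $e$. With $\xi=\xi_e(Q)$,
$$\mathbb E\,\xi=1,\qquad Y(Q)=\mathbb E\big[|\xi|^pY(Q')\big]. \tag{2}$$
Call $Q$ *tuned* if $\xi_e(Q)\in[1/2,2]$ for every $e$. If $Q$ is not tuned, (1) gives
$$\mathbb E|\xi|^p\ge1+\eta,\qquad \eta=\psi\min_e\pi_e. \tag{3}$$

## B Proof of Theorem 3.2

Let $\ell$ be an odd integer, large in terms of $p$. Put
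$$m_0=\min(\ell,\ell^{p-1}),\quad m_1=\max(\ell,\ell^{p-1}),\quad M=\lceil(m_1/m_0)^{1/p}\rceil,\quad y=M^{1/q}.$$

### B.1 The lock

A *lock* has an entrance $w^-$, an exit $w^+$, and nodes $w_0,\dots,w_\ell$. We call $w_\ell$ its *hub*. Set
$$(\kappa,\alpha)=\big(3,\tfrac1{16\ell}\big)\ \text{ if }p<2,\qquad(\kappa,\alpha)=\big(1,\tfrac{16}{\ell}\big)\ \text{ if }p>2 .$$
The heights are $u(w^\pm)=\pm\ell^{2p}$, $u(w_0)=-\kappa$ and $u(w_\ell)=\kappa$. For $0<j<\ell$, the height of $w_j$ is $-2$ if $j$ is even and $2$ if $j$ is odd. Each edge below is directed towards its higher end.

| Name | Edges | Flow $f$ | Order of $r$ |
|---|---|---|---|
| zigzag | $w_{j-1}w_j$ for $1\le j\le\ell$ | $1$ | $1$ |
| shortcut | $w_0w_\ell$ | $\alpha$ | $\ell^{p-1}$ |
| ties | $w_jw_0$ ($j$ even) or $w_jw_\ell$ ($j$ odd), for $0<j<\ell$ | $\ell^{-2q}$ | $\ell^{2p}$ |
| feeders | $w^-w_j$ ($j$ even) or $w_jw^+$ ($j$ odd), for $1\le j\le\ell$ | by conservation | $\ell^{2p}$ |
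| outgoing main | $w_0w^+$ | $\ell^{4q}$ | $\ell^{-2p}$ |
| incoming main | $w^-w_0$ | by conservation | $\ell^{-2p}$ |

Conservation at $w_0,\dots,w_\ell$ gives feeder flows in $[1/2,3]$ and an incoming main flow in $[\ell^{4q},\ell^{4q}+3]$. Let $W\ge\ell^{4q}$ be the total flow through the lock.

The cheaper of the zigzag and the shortcut has total weight of order $m_0$, and the other has order $m_1$. The next lemma shows that tuning prevents the use of the cheaper route alone.

**Lemma B.1.** *Suppose a lock lies in the skeleton of a tuned cell. Let $I$ obey Ohm's law on the edges of the lock and be conserved at $w_1,\dots,w_{\ell-1}$. If these edges bring net current $\theta$ to the hub, then the energy of $I$ on them, with the template weights, is at least $a\,m_1|\theta|^p$.*

*Proof.* Let $g$ be the isolated electrical flow of the cell, scaled to the value of $f$. Let $v$ be its potential, with the sign chosen so that $v$ rises along the current. Since the cell is tuned, $v$ rises along every directed edge, and $R_e$ is that rise divided by $g_e\in[f_e/2,2f_e]$.

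Put $V=v(w_\ell)-v(w_0)>0$. Let $R_1,\dots,R_\ell$ be the zigzag resistances, $\Sigma$ their sum, and $R_*$ the shortcut resistance.

If $p<2$, the ties give $v(w_j)\ge v(w_0)$ for even $j$ and $v(w_j)\le v(w_\ell)$ for odd $j$. Every zigzag edge goes from an even node to an odd node, so it rises by at most $V$. Hence $\Sigma\le2\ell V$ and $R_*\ge8\ell V\ge4\Sigma$.

If $p>2$, the ties give the opposite inequalities. Every zigzag edge rises by at least $V$. Hence $\Sigma\ge\ell V/2$ and $R_*\le\ell V/8\le\Sigma/4$.

By homogeneity take $\theta=1$. There are fewer than $2\ell$ ties and feeders. If their absolute currents sum to more than $1/8$, one of them has energy at least $a\ell^{2p}(16\ell)^{-p}\ge a\,m_1$, and we are done.

Otherwise, let $I_j$ be the current from $w_{j-1}$ to $w_j$, and $I_*$ the shortcut current towards the hub. The net current into $\{w_j,\dots,w_\ell\}$ through edges of the lock is $1$, so $|I_j+I_*-1|\le1/8$. Ohm's law gives $R_*I_*=\sum_jR_jI_j$. Therefore
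$$\frac78\cdot\frac{\Sigma}{\Sigma+R_*}\le I_*\le\frac98\cdot\frac{\Sigma}{\Sigma+R_*}.$$
If $p<2$, then $I_*\le9/40$ and all $I_j\ge1/2$, so the zigzag has energy at least $a\ell$. If $p>2$, then $I_*\ge7/10$, so the shortcut has energy at least $a\ell^{p-1}$. ∎

### B.2 The graph

A *spacer* is an edge of weight $m_0$ with flow $W$. A *strand* is a series connection from $S$ to $T$ of $M+1$ spacers alternating with $M$ locks. The heights in each lock are shifted so that every spacer rises by $m_0W^{p-1}$.

The template $H$ consists of $B=\lceil\ell^{6q}\rceil$ copies of the strand. They share $S$, $T$ and, for each $i$, the hub of the $i$th lock. Identified nodes have equal heights, so this is a template. It has four properties.

1. All spacers have the same $\pi$-mass, and the locks together have mass at most $2\ell^{-2p}$. Indeed, $f$ has energy $2\ell^{2p}W$ on a lock and $m_0W^p\ge\ell^{4p}W$ on a spacer.
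2. The $p$ resistance from $S$ to $T$, or to any hub, is at most $C\ell^{-3p}$. Inside one strand it is at most $C\ell^{3p}$, and splitting the flow equally among the strands multiplies this by $B^{1-p}$.
3. Every edge has $r_e/\rho\ge200$, by property 2 and the table. The number of edges, all ratios $r_e/\rho$, and $1/\eta$ are at most $\ell^C$.
4. Draw $e$ from $\pi$ and take any point on it. Its expected $p$ resistance to $S$ is at most $Cm_0$. From a spacer, a path of weight $Cm_0$ leads to a hub through a main and the cheaper route of a lock. From an edge of a lock the bound is $C\ell^{2p}$, and property 1 applies.

Start from an edge of weight $1$ and perform $N$ rounds of expansion, with $N$ chosen below. In each round, subdivide each new edge of weight $r$ into $\lceil r\rceil$ equal parts. By induction all parts have weight in $[1/2,1]$, and each skeleton edge has at least $100$ parts. Finally, put a node at the midpoint of every edge. The result $G$ is simple and has weights in $[1/4,1/2]$.

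Let $o$ be the first terminal of $G$. Let $G=Q_0\supset Q_1\supset\dots\supset Q_N$ be successive random children, and let $x$ be the midpoint of $Q_N$. This distribution does not depend on any conductances.

Put $\Lambda=m_0/\rho\ge1$. Apply the triangle inequality along the first terminals of the cells $Q_j$. Property 4 gives
$$\mathbb E\,pres(x,o)\le CN\Lambda. \tag{4}$$

### B.3 The energy spent at one level

Fix conductances. For $j<N$, define $X_j$ from $Q_j$ and $Q_{j+1}$ by the first rule that applies.

- $X_j=M$ if $Q_j$ is tuned and $Q_{j+1}$ lies on a spacer that has at least $M/4$ other spacers of its strand on each side.
- $X_j=y$ if $Q_{j+1}$ lies on a spacer with $P$ parts, and on each side of $Q_{j+1}$ at least $P/12$ of these parts have $Y\ge y$.
- $X_j=0$ otherwise.

**Lemma B.2.** $E_p(I^c(x,o))\ge a\Lambda\sum_{j<N}X_j$.

*Proof.* The edge sets $Q_j\setminus Q_{j+1}$ are disjoint, so we bound each separately. The skeleton weights of $Q_j$ are at least $1/(2\rho)$ times the template weights. One unit of current leaves $Q_{j+1}$, and at least half of it leaves in one direction along the spacer.

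Under the second rule, this current crosses at least $P/12$ parts with $Y\ge y$. It spends energy at least $a\Lambda y$.

Under the first rule, let $\theta_1,\dots,\theta_M$ be the currents that the locks of this strand bring to their hubs. If $\sum_i|\theta_i|\le1/4$, all further spacers in the chosen direction carry at least $1/4$, which costs $a\Lambda M$. Otherwise Lemma B.1 and Hölder's inequality give energy at least $a\,m_1M^{1-p}/\rho\ge a\Lambda M$. ∎

Call a cell *heavy* if its random child has $Y\ge y$ with probability at least $9/10$. We claim that
$$\mathbb E[X_j\mid Q_j]\ge
\begin{cases}M/10&\text{if $Q_j$ is tuned,}\\ y/10&\text{if $Q_j$ is heavy.}\end{cases} \tag{5}$$
The first line follows from property 1. For the second, property 1 and Markov's inequality show that on at least half of the spacers, at most a quarter of the parts have $Y<y$. On such a spacer, at least a quarter of the positions have at least $P/3$ parts on each side. Each of these positions gives $X_j\ge y$. Their total probability is at least $0.99/8>1/10$.

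### B.4 Many levels are tuned or heavy

Let $N_0=\lceil2^{p+q+1}M/\eta\rceil$. Then $N_0\le\ell^C$.

**Lemma B.3.** *Suppose $Y(Q_j)\le y$ and $j+N_0\le N$. Given $Q_j$, the expected number of tuned cells among $Q_j,\dots,Q_{j+N_0-1}$ is at least $2^{-q-1}y^{1-q}N_0$.*

*Proof.* Let $Z_i$ be the product of the ratios $\xi$ along the $i$ steps from $Q_j$ to $Q_{j+i}$. By (2), $\mathbb EZ_i=1$ and $\mathbb E|Z_i|^p\le y$. Hölder's inequality gives
$$\tfrac12\le\mathbb E[Z_i;\,Z_i\ge\tfrac12]\le y^{1/p}\,\mathbb P(Z_i\ge\tfrac12)^{1/q},$$
so $\mathbb P(Z_i\ge1/2)\ge2^{-q}y^{1-q}$. By (1) and (3),
$$\mathbb E|Z_{i+1}|^p-\mathbb E|Z_i|^p\ge\eta\,2^{-p}\,\mathbb P\big(Z_i\ge\tfrac12,\ Q_{j+i}\text{ not tuned}\big).$$
The probabilities on the right therefore sum to at most $2^py/\eta$ over $i<N_0$. The expected number of tuned cells is at least $2^{-q}y^{1-q}N_0-2^py/\eta$. Since $y^q=M$, the choice of $N_0$ finishes the proof. ∎

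**Lemma B.4.** *If $i+2N_0\le N$, then $\mathbb E\big[\sum_{j=i}^{i+2N_0-1}X_j\mid Q_i\big]\ge aN_0y$.*

*Proof.* Condition on $Q_i$. If $Q_j$ is heavy with probability at least $1/2$ for every $i\le j<i+N_0$, apply the second line of (5).

Otherwise, some such $j$ has $\mathbb P(Y(Q_{j+1})<y)\ge1/20$. Apply Lemma B.3 at depth $j+1$, and then the first line of (5). The expected sum is at least $aN_0y^{1-q}M=aN_0y$. ∎

### B.5 All Laplacians at once

Take $N=2N_0b$ and divide the levels into $b$ consecutive blocks. Let $V_t\in[0,1]$ be the sum of the $X_j$ in block $t$, divided by $2N_0M$. By Lemma B.4, its expectation given the earlier blocks is at least $\vartheta=ay/M$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\mathbb E\exp(-\sum_tV_t)\le e^{-b\vartheta/2}$. Hence
$$\mathbb P\Big(\sum_tV_t\le b\vartheta/4\Big)\le e^{-b\vartheta/4}.$$
Choose $b=\lceil4\vartheta^{-1}\ln4J\rceil$. This fixes $G$ independently of the conductances.

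Given $c_1,\dots,c_J$, a union bound and Lemma B.2 show that, with probability at least $3/4$,
$$E_p(I^{c_j}(x,o))\ge aN\Lambda y\qquad\text{for every }j\le J.$$
By (4) and Markov's inequality, $pres(x,o)\le CN\Lambda$ with probability at least $1/2$. Some $x$ satisfies both conditions. For this node, all $J$ energy ratios are at least
$$ay\ge a\,\ell^{|p-2|/(pq)}.$$
Replacing all weights by $1$ changes these ratios by a factor of at most $2$.

By property 3, $G$ has at most $\ell^{CN}$ nodes. The logarithm of this number is at most $\ell^{C_1}\ln2J$, for a constant $C_1$ depending only on $p$. Take the largest odd $\ell$ with $\ell^{C_1}\ln2J\le\ln n$. This proves the theorem with $\gamma=|p-2|/(C_1p^2q)$. If no sufficiently large $\ell$ exists, then $\ln n/\ln2J$ is bounded, and a single edge proves the claim after decreasing $a$. ∎

## C Proof of Theorem 3.5

Let $k$ be large and even. The template has nodes $S=x_0,x_1,\dots,x_k=T$ with heights $u(x_i)=i/k$, and two kinds of edges.

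- The *chain* edges $e_i=x_{i-1}x_i$ carry flow $1/k$ and have weight $k^{p-2}$.
- For $0<i<k$, the *spokes* $Sx_i$ and $x_iT$ carry flow $1$. Their weights are $i/k$ and $1-i/k$.

The value and the energy of $f$ both equal $W=k-1+1/k$. Put $L=k^{(2-p)/p}$. Then chain edges have weight $L^{-p}$, and $1\ll L\ll k$. Expand a single edge for $N$ rounds, without subdivision, and fix conductances.

**Lemma C.1.** *If a cell has $\mathbb E|\xi|^p<1+\psi k^{-2}$, then two consecutive nodes of its skeleton satisfy*
$$E_p(I^c(x_i,x_{i-1}))\ge aL\cdot pres(x_i,x_{i-1}).$$

*Proof.* Scale the weights so that the skeleton has the template weights. Scale the conductances so that the isolated flow $g$ of value $W$ has potential $v$ with $v(S)=0$ and $v(T)=1$. Write $c(e)=1/R_e$ on the skeleton.

*Step 1: a chain edge of small conductance.* Spokes have $\pi_e\ge k^{-2}$, so by (1) each carries current in $[1/2,2]$. In particular, every spoke has conductance at least $1/2$. Chain edges have $\pi_e\ge k^{-3}$, so $k^{-1}\sum_i\Psi(\xi_{e_i})\le\psi$. Since $|z|\le C(1+\Psi(z))$, we obtain $\sum_i|g(e_i)|\le C$.

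By symmetry assume $v(x_{k/2})\ge1/2$. Let $i_0$ be the last index below $k/2$ with $v(x_{i_0})<1/4$. Then
$$\frac14\le\sum_{i_0<i\le k/2}\frac{|g(e_i)|}{c(e_i)},$$
so some $i$ in this range has $c(e_i)\le C$. For $i\le j\le k/2$ we have $v(x_j)\ge1/4$, and hence $c(Sx_j)\le8$.

*Step 2: the flow avoids this edge.* Let $I=I^c(x_i,x_{i-1})$ in the whole graph. Let $\phi$ be its potential and $\varepsilon$ its energy on the skeleton. As $pres(x_i,x_{i-1})\le L^{-p}$, it suffices to show $\varepsilon\ge aL^{1-p}$. We may assume $\varepsilon\le L^{1-p}$.

Across a spoke of weight at least $1/2$, the potential $\phi$ changes by at most $4\varepsilon^{1/p}$. Such spokes join any two skeleton nodes by a path of at most four edges. Thus $|I(e_i)|\le C\varepsilon^{1/p}\le1/2$ for large $k$.

*Step 3: the detour is expensive.* Put $L'=\lceil L\rceil\le k/4$. If each of $e_{i+1},\dots,e_{i+L'}$ has absolute current at least $1/4$, then $\varepsilon\ge4^{-p}L^{1-p}$.

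Otherwise, conservation shows that the spokes at $x_i,\dots,x_{i+L'-1}$ have total absolute current at least $1/4$. All of them have weight at least $1/4$, except possibly the spokes $Sx_j$ with $j\le k/2$. For these,
$$|I(Sx_j)|\le8|\phi(x_j)-\phi(S)|\le16|I(x_jT)|+8|\phi(T)-\phi(S)|.$$
By reciprocity and the maximum principle, $|\phi(T)-\phi(S)|$ is at most the effective resistance between $S$ and $T$. By Rayleigh monotonicity, this is at most $1/W$.

Since $8L'/W\le1/8$ for large $k$, at most $2L'$ spokes of weight at least $1/4$ have total absolute current at least $1/136$. Hölder's inequality gives $\varepsilon\ge aL^{1-p}$. ∎

Take $N=\lceil Ck^2\ln k\rceil$. If no cell satisfies the hypothesis of the lemma, then (2) gives $Y(G)\ge(1+\psi k^{-2})^N\ge L$. In either case some pair has energy ratio at least $aL$. Thus
$$D_p(G,1)\ge aL^{1/p}=a(k^2)^{\beta/p}.$$

The template remains planar when an edge $ST$ is added. The bags $\{S,T,x_{i-1},x_i\}$ show that it then has treewidth at most three. Expansion preserves both properties.

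The graph has at most $k^{CN}$ edges, and the ratio of any two weights is at most $k^{CN}$. Scale the smallest weight to $2$, round all weights up to integers, and replace each edge by a path of that many unit edges. Energy ratios between old nodes change by a factor of at most $2$. The logarithm of the number of nodes is now at most $Ck^2(\ln k)^2$. Choosing $k$ of order $\sqrt{\ln n}/\ln\ln n$ proves the theorem. ∎

## D Proof of Theorem 3.3

### D.1 Reduction to a projection

Let $\mu$ be a positive probability vector on $E$. Define
$$F_e=(\mu_e/r_e)^{1/p},\qquad c_e=F_e^2/\mu_e,\qquad \nu(x)=\tfrac12\sum_{e\ni x}\mu_e .$$
For an oriented edge $e=(x,x')$, put
$$\nabla u(e)=\frac{F_e}{\mu_e}\big(u(x)-u(x')\big),\qquad \bar u(e)=\frac{u(x)+u(x')}{2}.$$
Regard $\nabla$ as a map $L^2(\nu)\to L^2(\mu)$, and let $\Delta=\nabla^*\nabla$. Then $\Delta$ is the Laplacian of $c$ divided by $\nu$, and $e^{-t\Delta}$ is a symmetric Markov semigroup. Negative powers of $\Delta$ are taken to vanish on constants.

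Write a flow as $Fg$. Its energy is $\int|g|^p\,d\mu$. The electrical flow with the same demand is $F\cdot Pg$, where
$$P=\nabla\Delta^{-1}\nabla^*$$
is the orthogonal projection onto gradients. It therefore suffices to bound $P$ on $L^p(\mu)$.

The case $p=2$ is immediate. Otherwise, since $P$ is self-adjoint, we may bound it on $L^{p_0}(\mu)$, where $p_0=\min(p,q)<2$.

We use the following classical facts for a symmetric Markov semigroup $T_t$ on a probability space. Their constants do not depend on the semigroup.

- *Maximal ergodic inequality* (Dunford and Schwartz, 1958, Section VIII.7). The operator $z\mapsto\sup_t t^{-1}\int_0^tT_s|z|\,ds$ has weak type $(1,1)$ with an absolute constant.
- *Littlewood–Paley inequality* (Stein, 1970, Chapter IV). For $1<s<\infty$, the function $(\int_0^\infty t|\partial_tT_tz|^2dt)^{1/2}$ has $L^s$ norm at most $C_s\|z\|_s$.

We also use Marcinkiewicz interpolation. A sublinear operator with weak $(1,1)$ constant $A$ and $L^2$ norm at most $1$ has $L^{p_0}$ norm at most $CA^{2/p_0-1}$.

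### D.2 Choosing the conductances

Let $h_t^v=e^{-t\Delta}(\mathbf 1_v/\nu(v))$ be the heat kernel from $v$. Define
$$K_e=\int_0^\infty\sum_v\nu(v)\frac{|\nabla h_t^v(e)|^2}{\bar h_t^v(e)}\,dt,\qquad K=1+\ln n .$$

**Lemma D.1.** *There is a $\mu$ with $K_e\le K$ for every edge.*

*Proof.* For positive $z,z'$ we have $2(z-z')^2/(z+z')\le(z-z')(\ln z-\ln z')$. Hence
$$\int\frac{|\nabla h_t^v|^2}{\bar h_t^v}\,d\mu\le\int\nabla h_t^v\,\nabla\ln h_t^v\,d\mu=-\frac d{dt}\int h_t^v\ln h_t^v\,d\nu .$$
The last integral falls from $\ln(1/\nu(v))$ to $0$. Thus, for every $\mu$,
$$\sum_e\mu_eK_e\le\sum_v\nu(v)\ln\frac1{\nu(v)}\le\ln n .$$

The integrand defining $K_e$ is bounded and decays exponentially in $t$, locally uniformly in $\mu$. So $K_e$ is continuous in $\mu$. The map
$$\mu_e\longmapsto\frac{1/m+\mu_eK_e}{1+\sum_{e'}\mu_{e'}K_{e'}}$$
sends the compact convex set of probability vectors with all entries at least $1/(mK)$ into itself. By Brouwer's theorem it has a fixed point. At that point, $K_e\le1+\sum_{e'}\mu_{e'}K_{e'}\le K$. ∎

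Fix this $\mu$. We bound the two factors of $P=(\nabla\Delta^{-1/2})(\Delta^{-1/2}\nabla^*)$ separately.

### D.3 The first factor

**Lemma D.2.** $\|\nabla\Delta^{-1/2}z\|_{p_0}\le C\|z\|_{p_0}$.

*Proof.* We follow the obstacle argument of Ouyang et al. (2026). The operator $A=\Delta^{1/2}$ is a positive multiple of $\int_0^\infty(1-e^{-t\Delta})t^{-3/2}dt$. Its off-diagonal entries are therefore nonpositive.

Let $z\ge0$ and $\lambda>\|z\|_1$. Minimize $\frac12\langle Au,u\rangle+\langle\lambda-z,u\rangle$ over $u\ge0$. A minimizer exists because $A$ is positive definite on functions of mean zero and $\lambda-z$ has positive mean.

Put $\sigma=z-Au$ and $\Omega=\{u>0\}$. Optimality gives $\sigma\le\lambda$, with equality on $\Omega$. Outside $\Omega$ we have $Au\le0$, so $\sigma\ge0$ everywhere. Since $\int\sigma\,d\nu=\|z\|_1$,
$$\nu(\Omega)\le\|z\|_1/\lambda,\qquad\|\sigma\|_2^2\le\lambda\|z\|_1 .$$

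Now $\nabla\Delta^{-1/2}z=\nabla\Delta^{-1/2}\sigma+\nabla u$. The last term is supported on edges touching $\Omega$, which have $\mu$-measure at most $2\nu(\Omega)$. The operator $\nabla\Delta^{-1/2}$ is an $L^2$ contraction. Chebyshev's inequality gives
$$\mu\big(|\nabla\Delta^{-1/2}z|>\lambda\big)\le3\|z\|_1/\lambda .$$
For $\lambda\le\|z\|_1$ this bound is trivial. Split a general $z$ into its positive and negative parts, and interpolate. ∎

### D.4 The second factor

**Lemma D.3.** $\|\Delta^{-1/2}\nabla^*g\|_{p_0}\le CK^{\beta}\|g\|_{p_0}$.

*Proof.* Let $A_t=t^{-1}\int_t^{2t}e^{-s\Delta}ds$, with kernel $k_t^v=t^{-1}\int_t^{2t}h_s^v\,ds$. Define
$$\mathcal Sg(v)=\Big(\int_0^\infty|A_t\nabla^*g(v)|^2dt\Big)^{1/2}.$$
By the spectral theorem,
$$\|\mathcal Sg\|_2^2\le\int_0^\infty\|e^{-t\Delta}\nabla^*g\|_2^2\,dt=\tfrac12\|Pg\|_2^2\le\|g\|_2^2 .$$

Put $\tilde g(x)=(2\nu(x))^{-1}\sum_{e\ni x}\mu_e|g_e|$, so that $\|\tilde g\|_1=\|g\|_1$. We have $A_t\nabla^*g(v)=\int g\,\nabla k_t^v\,d\mu$ and $A_t\tilde g(v)=\int|g|\,\bar k_t^v\,d\mu$. By Cauchy–Schwarz, $(\mathcal Sg)^2\le U_1U_2$, where
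$$U_1(v)=\sup_tA_t\tilde g(v),\qquad U_2(v)=\int_0^\infty\!\!\int|g|\,\frac{|\nabla k_t^v|^2}{\bar k_t^v}\,d\mu\,dt .$$

The maximal ergodic inequality gives $\nu(U_1>\lambda)\le C\|g\|_1/\lambda$. The function $(z,z')\mapsto z^2/z'$ is convex for $z'>0$. Jensen's inequality, Fubini's theorem and Lemma D.1 therefore give
$$\|U_2\|_1\le\ln2\cdot\sum_e\mu_e|g_e|K_e\le K\|g\|_1 .$$
Consequently,
$$\nu(\mathcal Sg>\lambda)\le\nu\big(U_1>\lambda/\sqrt K\big)+\nu\big(U_2>\lambda\sqrt K\big)\le C\sqrt K\,\|g\|_1/\lambda .$$
Interpolation yields $\|\mathcal Sg\|_{p_0}\le CK^{1/p_0-1/2}\|g\|_{p_0}=CK^\beta\|g\|_{p_0}$.

It remains to pass from $\mathcal Sg$ to $\Delta^{-1/2}\nabla^*g$. Let $b_0=\int_0^\infty s^{-1}(e^{-s}-e^{-2s})e^{-\sqrt s}\,ds>0$. For every $z$, the spectral theorem gives
$$b_0\,\langle\Delta^{-1/2}\nabla^*g,z\rangle=\int_0^\infty\big\langle A_t\nabla^*g,\ \Delta^{1/2}e^{-\sqrt{t\Delta}}z\big\rangle\,dt .$$
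The operators $T_s=e^{-s\sqrt\Delta}$ form a symmetric Markov semigroup. Substituting $t=s^2$,
$$\int_0^\infty|\Delta^{1/2}e^{-\sqrt{t\Delta}}z|^2dt=2\int_0^\infty s\,|\partial_sT_sz|^2ds .$$
Apply Cauchy–Schwarz in $t$, Hölder's inequality in $\nu$, and the Littlewood–Paley inequality with the conjugate exponent $p_0'$. This gives
$$|\langle\Delta^{-1/2}\nabla^*g,z\rangle|\le C\|\mathcal Sg\|_{p_0}\|z\|_{p_0'},$$
and duality proves the lemma. ∎

Lemmas D.2 and D.3 give $\|P\|_{L^p\to L^p}\le CK^\beta$. Applying this to the optimal unit flow from $s$ to $t$ proves Theorem 3.3. ∎

## E Proof of Proposition 3.6

Electrical flows and optimal flows both decompose over the blocks of a graph. Each block of a graph of treewidth at most two is a two-terminal series-parallel graph (Duffin, 1965). We may therefore assume that $G$ is one.

Let $f$ be the optimal unit flow between the terminals. Induction on the decomposition shows that $f$ is nonzero on every edge. Orient the edges along $f$. Use the notation of Section D.1 with $\mu_e=r_ef_e^p$, so that $F=f$. The total mass of $\mu$ plays no role here. Optimality of $f$ says that the constant function $1$ is a gradient $\nabla h$.

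Let $Q$ be a subgraph in the binary series-parallel decomposition, with terminals $s,t$, through which $f$ sends $f_Q$. For any $u$,
$$\int_Q\nabla u\,d\mu=f_Q\big(u(s)-u(t)\big).$$
The average of $\nabla u$ over $Q$ is thus $(u(s)-u(t))/(h(s)-h(t))$. In particular, the two sides of a parallel composition have equal averages.

Each composition has a *Haar function*, which is constant on each side, vanishes elsewhere, and has mean zero. These functions and the constant function form an orthogonal basis of $L^2(\mu)$. Ordered from the root downwards, they are martingale differences.

Gradients are orthogonal to the Haar functions of parallel compositions. There are $m-n+1$ of these, which is the codimension of the gradients. Hence $P$ deletes exactly those Haar coefficients.

A martingale transform with multipliers in $[-1,1]$ has $L^p$ norm at most $\max(p,q)-1$ (Burkholder, 1984). The same bound therefore holds for $P$, and for $D_p(G,1)$. ∎
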